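# Exact max–sum Pareto fronts in near-quadratic time for clusters of any size with few processor types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider splitting an integer workload among $k$ processors so as to minimize both the maximum of their execution times and the sum of their energies. The time and energy profiles are arbitrary functions on the grid $\{0,\dots,m\}$. The processors belong to $h$ types, and processors of one type share their profiles. For fixed $h$, we give a deterministic algorithm that finds the exact Pareto front, with a distribution for every point, in $m^2(\log m)^{O(1)}\log k$ arithmetic operations. The same bound covers the fronts of any $m$ consecutive workloads, and for that task it is optimal up to logarithmic factors. A second algorithm takes $m^{2+o(1)}\log k$ operations whenever $h=m^{o(1)}$. Both algorithms extend to vector workloads of fixed dimension.

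## 1. Introduction

A parallel application finishes when its slowest processor finishes, and it consumes the energy of all its processors. Optimizing it for performance and energy is therefore a bi-objective problem with one *max* objective and one *sum* objective. Measured profiles are often neither monotone nor convex, so an optimal distribution may give different workloads even to identical processors.

Khaleghzadeh, Manumachu and Lastovetsky [1] solve this problem exactly for profiles of arbitrary shape. On a uniform grid of $m$ workload sizes, their algorithm GBOPA takes $O(m^3k^3\log(mk))$ operations for $k$ processors. Accelerating such methods is the subject of their later work [4].

Consider the matrix multiplication example of [1], which has five processors and $m=450$. A cluster of a thousand copies of that platform has $k=5000$, but it is still described by five pairs of profiles. Its Pareto front has only $O(m)$ points, because every execution time is a value of one of five functions. Large installations typically have this form: many processors of few types.

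We ask what the exact front of such a cluster costs. One obstacle is the dependence on $k$. The other is the number of deadlines. The usual method minimizes energy separately for each of $\Theta(m)$ deadlines. Even at the price of one textbook $(\min,+)$-convolution per deadline, this is cubic in $m$.

We remove both obstacles. The entire front costs about as much as *one* textbook convolution, and $k$ enters only through its logarithm. Our contributions, all deterministic, are the following. The first four concern profiles on $\{0,\dots,m\}$.

- For a fixed number of types, the front is computed in $m^2(\log m)^{O(1)}\log k$ operations (Theorems 4.6 and 4.7).
- The same bound covers $m$ consecutive workloads at once. This matches the worst-case output size up to logarithmic factors (Proposition 4.8).
- For a fixed number of types, near-quadratic preprocessing of the profiles lets us compute the front for any later cluster size and workload in time near-linear in $m$ per Pareto point (Corollary 4.9).
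- For $m^{o(1)}$ types, the front is computed in $m^{2+o(1)}\log k$ operations (Theorem 5.2).
- Consider integer programs with a fixed number $d$ of equations, coefficients of absolute value at most $\Delta$, and nonnegative variables whose sum has a bound given in binary. An optimum can be maintained under column insertions in $\tilde O(\Delta^d)$ operations per column (Theorem 6.1).

The main tool is a lifting procedure. It recovers optimal distributions for the whole cluster, in time near-linear in $m$, from those of a *core* with $O(\log m)$ processors of each type.

Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 present the two algorithms. Section 6 treats integer programs, and Section 7 concludes.

## 2. Related work

A feasible solution is *Pareto optimal* if no other feasible solution is at least as good in both objectives and better in one. The *Pareto front* is the set of objective vectors of these solutions.

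### 2.1. Mathematical Optimization

Problems with a bottleneck objective and a sum objective are classically solved by fixing a threshold for the bottleneck and minimizing the sum [5, 6]. Here each threshold gives a multiple-choice knapsack problem with an equality constraint. For multiple-choice knapsack with $N$ items, $k$ classes and weights at most $m$, Pawlewicz [7] obtains time $O(N+m^4)$. Vaughn [8] obtains randomized time $\tilde O(N+m^2\min\{k,m\})$.

For integer programs with $d$ equations and nonnegative variables, Eisenbrand and Weismantel [11] restrict dynamic programming to a tube around the target. Jansen and Rohwedder [12] repeatedly halve the target and perform one convolution per halving. For fixed $d$, this takes $O(\Delta^{2d})$ operations beyond reading the input.

Alman and Vassilevska Williams [9] recently made $(\min,+)$-convolution truly subquadratic. The best exponent we know of is about $1.96$, and Chen, Lian, Mao and Zhang [10] transfer it to bounded integer programs. They also report a bound of Jansen and Schumacher, $\Delta^{(1+\eta)d}$ times a polynomial in the input length, for fixed $d$ and $\eta>0$. All these results solve a single instance.

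We use several known ideas:

- Optimal solutions with logarithmic support go back to Eisenbrand and Shmonin [13].
- Deng, Mao and Zhong [14] solve unbounded knapsack problems by computing lexicographically chosen optima for small targets and extending each one only by items that it already uses. Lemmas 4.1 and 4.2 are versions of their structural observations, and line 7 of Algorithm 2 is their *witness propagation*. Their method visits every target up to the desired one.
- Our windows around halved targets follow [12].
- The rounding in Lemma 4.4 is Adams's method of apportionment [15].
- Section 5 uses the join algorithm of Ngo, Porat, Ré and Rudra [16].

### 2.2. Bi-Objective Optimization on High Performance Computing Platforms

Manumachu and Lastovetsky [3] treat identical processors, with a stated complexity of $O(m^2k^2)$. The algorithms of [1, 2] treat heterogeneous processors and are cubic in both $m$ and $k$. Tarplee et al. [17] group machines and tasks into types. They bound and approximate the makespan–energy front by linear programming.

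### 2.3. Summary

The exact methods of [1, 2, 3] are polynomial in $k$. Solving each threshold at the cost of the fastest known convolution would still take about $m^{2.96}$ operations. Our new step is to scale a solution *without changing its support*. Doubling the cluster then needs no convolution, and only a small core has to be maintained as the deadline grows.

## 3. Formulation of the Bi-objective Optimization Problem

Fix a dimension $d\ge1$. There are $h$ types and a set $O$ of $N$ *options*. An option $o$ has a type, a workload $x(o)\in\{0,\dots,m\}^d$, a time $f(o)$ and an energy $g(o)$. The cluster has $p_a\ge1$ processors of type $a$, and $k=\sum_a p_a$. We assume $m,k\ge2$.

Every processor runs one option of its type. A *configuration* $z\in\mathbb Z_{\ge0}^{O}$ records how many processors run each option. Its *support* is $\{o:z_o>0\}$. Its count vector, workload, energy and time are

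$$P(z)_a=\sum_{o\text{ of type }a}z_o,\qquad X(z)=\sum_o z_o\,x(o),\qquad E(z)=\sum_o z_o\,g(o),\qquad T(z)=\max_{o:\,z_o>0}f(o).$$

The problem is

$$\text{minimize }\{T(z),E(z)\}\quad\text{subject to}\quad P(z)=p,\quad X(z)=n. \tag{1}$$

We solve (1) simultaneously for all $n$ in a given cube $B\subset\mathbb Z^d$ with $\ell$ points per side. A single workload corresponds to $\ell=1$.

In the *scalar case*, $d=1$ and each type has at most one option per size, so $N\le h(m+1)$. This is the discrete problem of [1] on a uniform grid, with identical processors grouped. The general formulation also allows several clock frequencies per size and several kinds of work. An idle processor is an option with workload zero.

The grid assumption matters. With arbitrary sizes written in binary, feasibility for one type already contains the NP-hard unbounded subset sum problem.

We count arithmetic operations, including integer division, and comparisons on a random access machine. Times are only compared. Energies are added, compared and multiplied by integers at most $k$. Constants may depend on $d$. The notation $\tilde O$ hides a polynomial in $\log(Nmk)$, whose degree may depend on $h$ when $h$ is fixed.

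Inequalities between vectors are coordinatewise. We write $|c|=\sum_a c_a$, and $\mathbf e_o,\mathbf e_a$ denote unit vectors.

## 4. Bi-objective Optimization Problem for a Fixed Number of Types

Our algorithm, COREFRONT, makes the options available in order of increasing time. It keeps optimal configurations for the core up to date and lifts them to the cluster at each deadline.

### 4.1. Canonical Configurations

Number the options. Write $y\prec z$ if $E(y)<E(z)$, or if the energies are equal and $y$ is lexicographically smaller than $z$. This total order is preserved when the same vector is added to both sides.

Suppose that some set of options is *available*, and consider only configurations supported in it. A configuration is *canonical* if it is the $\prec$-least one with its count vector and workload. Each feasible pair of a count vector and a workload has exactly one canonical configuration.

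**Lemma 4.1.** *If $z$ is canonical and $y\le z$ is a configuration, then $y$ is canonical.*

*Proof.* Suppose $y'\prec y$ has the same count vector and workload as $y$. Then $z-y+y'$ is a configuration with the same count vector and workload as $z$, and it precedes $z$. *End of Proof.*

Let $s$ be the largest integer with $2^s\le(s+1)(sm+1)^d$. Then $s\ge2$ and $s=\Theta(\log m)$.

**Lemma 4.2.** *A canonical configuration uses at most $s$ different options of each type.*

*Proof.* Suppose it uses $t$ options of type $a$. By Lemma 4.1, the indicator vectors of all $2^t$ subsets of these options are canonical. They therefore have different pairs of count vector and workload. There are at most $(t+1)(tm+1)^d$ such pairs, so $t\le s$. *End of Proof.*

For a count vector $c$, the table $\mathrm{Tab}(c)$ consists of all canonical configurations with count vector $c$, indexed by workload. It has at most $(|c|m+1)^d$ entries. We store a configuration as a sorted list of its nonzero entries, together with its workload and energy. Copying or comparing canonical configurations costs $O(hs)$.

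The *core* is the count vector $q$ with $q_a=\min\{p_a,s\}$.

### 4.2. Formal Description of COREFRONT

Algorithm 1 updates the tables when a new option becomes available. It applies to any finite family $\mathcal D$ of count vectors that is closed downwards. To *offer* a configuration to a table means to store it if the entry for its workload is empty or $\prec$-larger.

**Algorithm 1.** INSERT$(\mathcal D,o)$, for an option $o$ of type $a$.

1. For each $c\in\mathcal D$ with $c_a\ge1$, in nondecreasing order of $|c|$:
2. &emsp;For each $y\in\mathrm{Tab}(c-\mathbf e_a)$, offer $y+\mathbf e_o$ to $\mathrm{Tab}(c)$.

Algorithm 2 grows the core into the cluster. Put $L=\lceil\log_2k\rceil$. For $0\le b\le L$, define

$$c^b_a=\max\{q_a,\lceil p_a/2^b\rceil\},\qquad W_b=\{x\in\mathbb Z^d:\ \|x-n/2^b\|_\infty\le7hs^2m\ \text{ for some }n\in B\}.$$

Directly from the definition,

$$c^L=q,\qquad c^0=p,\qquad c^{b+1}\le c^b\le2c^{b+1},\qquad 0\le c^b_a-p_a/2^b\le s. \tag{2}$$

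The operation $\mathrm{Prune}_b$ discards configurations whose workload lies outside $W_b$. For each remaining workload, it keeps only the $\prec$-least configuration.

**Algorithm 2.** LIFT$(\mathrm{Tab}(q),p,B)$.

1. $Y\gets\mathrm{Tab}(q)$.
2. For $b=L-1$ down to $0$:
3. &emsp;Put $c=c^{b+1}$, $c'=c^b$, and $c''_a=\max\{c_a,\ c'_a-4s^2\}$ for each type $a$.
4. &emsp;For each $y\in Y$, put $\hat y_o=\max\{y_o,\ \lfloor y_oc'_a/c_a\rfloor-3s\}$, where $a$ is the type of $o$. Replace $y$ by any configuration $y'$ with $y\le y'\le\hat y$ and $P(y')=c''$.
5. &emsp;$Y\gets\mathrm{Prune}_b(Y)$.
6. &emsp;For each type $a$, repeat $c'_a-c''_a$ times:
7. &emsp;&emsp;$Y\gets\mathrm{Prune}_b(\{y+\mathbf e_o:\ y\in Y,\ o\text{ of type }a,\ y_o>0\})$.
8. Return the members of $Y$ whose workload lies in $B$.

Neither line 4 nor line 7 changes a support. Every member of $Y$ therefore uses at most $s$ options of each type. It follows that

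$$P(\hat y)_a\ge c'_a-s(3s+1)\ge c'_a-4s^2.$$

Also $P(\hat y)\ge P(y)=c$. Hence $P(y)\le c''\le P(\hat y)$, and the configuration $y'$ in line 4 exists. It is found greedily in $O(hs)$ operations. After each line, all members of $Y$ have the same count vector.

Informally, line 4 assigns all but $O(s^2)$ of the new processors of each type by proportional scaling. Line 7 then determines the remaining assignments exactly.

**Algorithm 3.** COREFRONT$(O,p,B)$.

1. Put $\mathcal D=\{c:0\le c\le q\}$. Set $\mathrm{Tab}(0)=\{0\}$ and leave the other tables empty.
2. Set $\mathrm{best}(n)=\infty$ for all $n\in B$.
3. For each distinct time value $t$, in increasing order:
4. &emsp;Call INSERT$(\mathcal D,o)$ for every option $o$ with $f(o)=t$.
5. &emsp;For each $z$ returned by LIFT$(\mathrm{Tab}(q),p,B)$, with $n=X(z)$:
6. &emsp;&emsp;If $E(z)<\mathrm{best}(n)$, output $(t,E(z),z)$ for workload $n$ and set $\mathrm{best}(n)=E(z)$.

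### 4.3. Correctness Proof of COREFRONT

**Lemma 4.3.** *If the tables of $\mathcal D$ are correct before $o$ becomes available, then they are correct after INSERT$(\mathcal D,o)$.*

*Proof.* We use induction on $|c|$. Every configuration stored in or offered to $\mathrm{Tab}(c)$ has count vector $c$ and uses available options. It suffices to show that each canonical $z$ with $P(z)=c$ is among them.

If $z_o=0$, then $z$ was canonical before the insertion and is already stored. Otherwise $z-\mathbf e_o$ is canonical by Lemma 4.1. By induction it belongs to the updated $\mathrm{Tab}(c-\mathbf e_a)$, so $z$ is offered. *End of Proof.*

The next lemma scales an optimal configuration down to any count vector between the core and the cluster. It is used only in the analysis.

**Lemma 4.4.** *Let $z$ be canonical with $P(z)=p$. There are configurations $z[c]$, one for each count vector $c$ with $q\le c\le p$, having the following properties.*

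1. *$P(z[c])=c$ and $z[p]=z$. If $c\le c'$, then $z[c]\le z[c']$.*
2. *$z[c]$ has the same support as $z$.*
3. *For each type $a$, the numbers $|z[c]_o-(c_a/p_a)z_o|$, over the options $o$ of type $a$, are each at most $s$ and have sum at most $2s$.*

*Proof.* Fix a type $a$. Consider the $p_a$ pairs $(o,j)$, where $o$ has type $a$ and $j$ is an integer with $0\le j<z_o$. Sort them by the key $j/z_o$, breaking ties in a fixed way. Let $z[c]_o$ be the number of pairs with first entry $o$ among the first $c_a$ pairs. Property 1 is immediate.

The pairs with key zero come first, and there is one for each option of type $a$ in the support of $z$. By Lemma 4.2, their number is at most $\min\{p_a,s\}=q_a\le c_a$. This proves property 2.

Let $\theta$ be the key of the last pair taken. All pairs with a smaller key are taken, and none with a larger key is. For each option $o$ of type $a$ in the support, we therefore have

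$$z[c]_o=\theta z_o+\varepsilon_o,\qquad 0\le\varepsilon_o\le1.$$

Put $\varepsilon=\sum_o\varepsilon_o$, so that $0\le\varepsilon\le s$. Summing gives $c_a=\theta p_a+\varepsilon$, and hence

$$z[c]_o-(c_a/p_a)z_o=\varepsilon_o-\varepsilon z_o/p_a.$$

The two terms $\varepsilon_o$ and $\varepsilon z_o/p_a$ lie in $[0,s]$, and each sums to $\varepsilon$ over $o$. This proves property 3. *End of Proof.*

**Lemma 4.5 (Lifting).** *Given the correct table $\mathrm{Tab}(q)$, LIFT returns exactly the canonical configurations with count vector $p$ and workload in $B$.*

*Proof.* Let $z$ be such a configuration, with workload $n\in B$. We show that $Y$ contains $z[c^b]$ at the end of iteration $b$. Initially $Y$ contains $z[c^L]=z[q]$, which is canonical by Lemma 4.1.

Fix an iteration $b$, with $c,c',c''$ as in line 3, and assume that $z[c]\in Y$ at its start. Call a configuration $y$ *good* if

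$$z[c]\le y\le z[c']\qquad\text{and}\qquad P(y)\ge c''.$$

A good configuration has the same support as $z$, by Lemma 4.4(2).

*Pruning never removes a good configuration.* By Lemma 4.4(3) and (2),

$$\sum_o\big|z[c']_o-z_o/2^b\big|\le\sum_a\big(2s+|c'_a-p_a/2^b|\big)\le3hs.$$

If $y$ is good, then $z[c']-y$ is nonnegative and its entries sum to at most $4hs^2$. Every coordinate of an option's workload is at most $m$, so

$$\|X(y)-n/2^b\|_\infty\le(3hs+4hs^2)m\le7hs^2m.$$

Thus $X(y)\in W_b$. Moreover $y\le z$, so $y$ is canonical by Lemma 4.1. All configurations in a call to $\mathrm{Prune}_b$ have the same count vector. Hence $y$ is the $\prec$-least one with its workload, and it is kept.

*Line 4 creates a good configuration.* Take $y=z[c]$ and an option $o$ of type $a$. Using Lemma 4.4(3) twice and $c'_a\le2c_a$, we obtain

$$\frac{c'_a}{c_a}\,y_o\le\frac{c'_a}{p_a}\,z_o+2s\le z[c']_o+3s.$$

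Also $y_o\le z[c']_o$ by Lemma 4.4(1). Therefore $\hat y\le z[c']$, and every choice of $y'$ in line 4 is good.

*Line 7 preserves the presence of a good configuration.* Suppose $y\in Y$ is good when line 7 is about to run for type $a$. Then $P(y)_a<c'_a$, so some option $o$ of type $a$ has $y_o<z[c']_o$. This option belongs to the support of $z$, and hence to that of $y$. Line 7 therefore generates $y+\mathbf e_o$, which is good and survives pruning.

At the end of the iteration, $Y$ contains a good $y$ with $P(y)=c'$. Since $y\le z[c']$ and their count vectors agree, $y=z[c']$. This completes the induction. In particular, the final list contains $z[c^0]=z$.

Conversely, every member of the final list uses available options and has count vector $p$, and there is at most one member per workload. If that workload lies in $B$, its canonical configuration is in the list by the argument above. The member must therefore be that configuration. *End of Proof.*

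**Theorem 4.6.** *For every $n\in B$, COREFRONT outputs each point of the Pareto front of (1) exactly once, with a configuration attaining it, and outputs no other point.*

*Proof.* Let $E_n(t)$ be the least energy of a feasible configuration with time at most $t$, or $\infty$ if there is none. By Lemmas 4.3 and 4.5, line 5 finds a configuration attaining $E_n(t)$ whenever it is finite.

Let $t^-$ be the time value preceding $t$. If $t$ is the first value, interpret $E_n(t^-)$ as $\infty$. The algorithm outputs a point exactly when $E_n(t)<E_n(t^-)$.

In that case, the configuration found has time exactly $t$. Every faster feasible configuration uses more energy, and none with time $t$ uses less. So the point is Pareto optimal.

Conversely, a Pareto-optimal point $(t,e)$ must satisfy $e=E_n(t)<E_n(t^-)$, since otherwise it would be dominated. *End of Proof.*

### 4.4. Complexity Proof of COREFRONT

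**Theorem 4.7.** *One call of LIFT takes*

$$O\big(h^2s^4\,(\ell^d+(hs^2m)^d\log k)\big) \tag{3}$$

*operations. For fixed $h$ and $d$, COREFRONT takes*

$$O(N\log N)+N(\ell^d+m^d\log k)(\log m)^{O(1)}$$

*operations. In the scalar case, with fixed $h$ and $\ell\le m$, it takes $O(m^2\log^{h+2}m+m^2\log^6m\,\log k)$ operations.*

*Proof.* The window $W_b$ lies in a box with at most

$$w_b=(\ell/2^b+14hs^2m+1)^d$$

integer points. We implement pruning with an array indexed by this box. The list entering iteration $b$ also has at most $w_b$ members.

The iteration prunes at most $1+4hs^2$ times. Each pruning handles at most $sw_b$ candidates, at $O(hs)$ operations each. The iteration therefore costs $O(h^2s^4w_b)$. Summing over $b$ gives (3).

The family $\mathcal D$ has at most $(s+1)^h$ members, and each table has at most $(hsm+1)^d$ entries. One call of INSERT thus costs

$$O\big((s+1)^h\,hs\,(hsm+1)^d\big). \tag{4}$$

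After sorting the options, COREFRONT makes $N$ calls of INSERT and at most $N$ calls of LIFT. The cost of line 6 is covered by (3). The stated bounds follow from $s=\Theta(\log m)$ and, in the scalar case, $N\le h(m+1)$. *End of Proof.*

In the scalar case, the fronts of $\ell\ge m$ consecutive workloads therefore cost $\tilde O(m\ell)$ operations in total. Only logarithmic factors can be saved.

**Proposition 4.8.** *For all $m\ge2$ and $\ell\ge1$, there is a scalar instance with one type and $k=m^2+\ell$ processors in which the fronts of $\ell$ consecutive workloads have $m\ell$ points in total.*

*Proof.* Give size $x\in\{0,\dots,m\}$ time $x$. Give size $0$ energy $0$ and every other size energy $1$.

For $m^2\le n<m^2+\ell$ and $1\le t\le m$, we have $E_n(t)=\lceil n/t\rceil$. If $t<m$, then $n/t-n/(t+1)\ge1$. These $m$ energies are therefore strictly decreasing, and each front has $m$ points. *End of Proof.*

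The maintenance of the tables can also be done before the cluster size and workload are known.

**Corollary 4.9.** *For fixed $h$ and $d$, the options can be preprocessed in $\tilde O(Nm^d)$ operations without knowledge of $p$ or $n$. Afterwards, for any $p$ and $n$, the front $\Psi$ and its configurations can be computed in $\tilde O((|\Psi|+1)m^d)$ operations.*

*Proof.* Insert the options in order of time, using $\mathcal D=\{0,\dots,s\}^h$, and save the tables after each time value. This family contains every possible core. The cost per option, including copying, is bounded by (4).

One call of LIFT now evaluates $E_n(t)$ for any $p$, $n$ and $t$. Since $E_n$ is nonincreasing, binary search finds its next strict decrease, or shows that there is none, with $O(\log(N+1))$ calls. *End of Proof.*

## 5. Bi-objective Optimization Problem for a Growing Number of Types

The cost (3) of lifting is polynomial in $h$. Only the maintenance cost (4) is exponential in $h$. We now replace INSERT by a procedure that needs far fewer tables.

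We use the following result of Ngo, Porat, Ré and Rudra [16] on Loomis–Whitney joins.

> Let $R_0,\dots,R_r$ be relations over $r+1$ attributes, where $R_i$ omits the $i$-th attribute. Suppose each has at most $Q\ge2$ tuples. Their *join* is the set of $(r+1)$-tuples whose projections belong to the respective relations. It has at most $Q^{1+1/r}$ tuples and can be listed with $r^{O(1)}Q^{1+1/r}\log Q$ operations on attribute values.

The logarithmic factor allows for deterministic search trees in place of hash tables.

### 5.1. Formal Description of JOINFRONT

Fix an integer $r\ge2$ and put $\kappa=|q|\le hs$. Choose count vectors $0=q^0\le q^1\le\dots\le q^\kappa=q$ with $|q^j|=j$. We keep tables for two kinds of count vectors:

- *small* vectors $u$, with $|u|\le r$;
- *large* vectors $q^j+u$, with $2\le j\le\kappa$ and $|u|=r-1$.

The core is among them. It is small if $\kappa\le r$, and otherwise it is large with $j=\kappa-r+1$.

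JOINFRONT is Algorithm 3 with these tables, and with INSERT replaced by the following procedure.

**Algorithm 4.** JOININSERT$(o)$.

1. Apply INSERT to $o$ and the family of small vectors.
2. For $j=2,\dots,\kappa$, and for each large vector $c=q^j+u$:
3. &emsp;Write $c-q^{j-1}=\mathbf e_{a_1}+\dots+\mathbf e_{a_r}$. Use attributes $(w,o_1,\dots,o_r)$, where $w$ is a configuration with count vector $q^{j-1}$ and $o_i$ is an option of type $a_i$.
4. &emsp;$R_0\gets\{(o_1,\dots,o_r):\ \sum_l\mathbf e_{o_l}\in\mathrm{Tab}(c-q^{j-1})\}$.
5. &emsp;For $1\le i\le r$, put $R_i\gets\{(w,(o_l)_{l\ne i}):\ w+\sum_{l\ne i}\mathbf e_{o_l}\in\mathrm{Tab}(c-\mathbf e_{a_i})\}$.
6. &emsp;Empty $\mathrm{Tab}(c)$. For every tuple in the join of $R_0,\dots,R_r$, offer $w+\sum_l\mathbf e_{o_l}$ to $\mathrm{Tab}(c)$.

### 5.2. Correctness Proof of JOINFRONT

**Lemma 5.1.** *If the tables of the small vectors are correct, then lines 2–6 compute the correct tables of all large vectors.*

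*Proof.* We use induction on $j$. The vector $c-q^{j-1}$ is small. Each vector $c-\mathbf e_{a_i}$ is $q^{j-1}$ plus $r-1$ unit vectors. It is small if $j=2$, and large with index $j-1$ otherwise. All tables read in lines 4 and 5 are therefore correct.

Every configuration offered in line 6 uses available options and has count vector $c$. Let $z$ be canonical with this count vector. Since $c\ge\sum_l\mathbf e_{a_l}$, we can write

$$z=w+\sum_l\mathbf e_{o_l},$$

where $w\ge0$ and $o_l$ has type $a_l$. By Lemma 4.1, omitting any one of these $r+1$ summands leaves a canonical configuration. Thus $(w,o_1,\dots,o_r)$ belongs to the join, and $z$ is offered. *End of Proof.*

The small vectors are closed downwards, so line 1 is correct by Lemma 4.3. Hence $\mathrm{Tab}(q)$ is correct after every insertion, and the proof of Theorem 4.6 applies to JOINFRONT.

### 5.3. Complexity Proof of JOINFRONT

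**Theorem 5.2.** *For fixed $d$, any $h$ and any integer $r\ge2$, JOINFRONT computes the fronts of all workloads in $B$, with their configurations, in*

$$O(N\log N)+N\,(hs)^{O(r)}\big(\ell^d+m^{d(1+1/r)}+m^d\log k\big)$$

*operations. In the scalar case, with $\ell\le m$ and $h=m^{o(1)}$, a suitable choice of $r$ gives $m^{2+o(1)}\log k$ operations.*

*Proof.* There are at most $(h+1)^r+hs\cdot h^{r-1}$ tables. Each has at most $M=((hs+r)m+1)^d$ entries.

By Lemma 4.2, each option attribute has at most $s$ possible values within a given table entry. The entry and these options determine $w$. Thus each relation has at most $Q=s^rM$ tuples, which we enumerate directly from the table.

An operation on an attribute value or on a candidate configuration costs $(hsr)^{O(1)}$. By the join bound, rebuilding one table costs

$$(hsr)^{O(1)}\,s^{r+1}M^{1+1/r}\log Q.$$

Since $s\ge2$ and $s=\Theta(\log m)$, one call of JOININSERT costs $(hs)^{O(r)}m^{d(1+1/r)}$ in total, including line 1. Adding (3) and multiplying by $N$ proves the first bound.

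If $h=m^{o(1)}$, choose $r=\max\{2,\lceil\sqrt{\log m/\log(hs)}\,\rceil\}$. Then both $(hs)^{O(r)}$ and $m^{d/r}$ are $m^{o(1)}$. In the scalar case $N\le h(m+1)$, which gives the second bound. *End of Proof.*

## 6. Bi-objective Optimization Problem for Integer Programs with Few Equations

Neither INSERT nor LIFT requires the options to arrive in order of time, or to be known in advance. This gives a dynamic algorithm for the integer program

$$\min\Big\{g^{\mathsf T}z:\ Az=\beta,\ \sum_jz_j\le K,\ z\in\mathbb Z_{\ge0}^N\Big\},\qquad A\in\{-\Delta,\dots,\Delta\}^{d\times N}, \tag{5}$$

where $\Delta\ge1$ and $K\ge2$. In this section, $\tilde O$ hides a polynomial in $\log(N\Delta K)$.

**Theorem 6.1.** *For fixed $d$, the following hold deterministically.*

1. *Starting with no columns, an optimum of (5) can be maintained under column insertions in $\tilde O(\Delta^d)$ operations per insertion.*
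2. *If every column has a bottleneck value $f_j\ge0$, the Pareto front of $\max_{j:z_j>0}f_j$ and $g^{\mathsf T}z$ can be computed in $\tilde O(N\Delta^d)$ operations. An empty maximum is taken to be zero.*
3. *If deletions are also allowed, an optimum can be maintained in $\tilde O(N+\Delta^{3d/2})$ operations per update, where $N$ is the current number of columns.*

*In each case, infeasibility is detected.*

*Proof.* Add a zero column with zero cost and zero bottleneck value, and require the variables to sum to exactly $K$. Add $\Delta$ to every entry of every column, including the new one, and add $K\Delta$ to every entry of $\beta$. The result is an instance of (1) with $h=1$, $k=K$ and $m=2\Delta$.

For part 1, number the columns in order of arrival, and call INSERT and LIFT after each arrival. The cost is given by (3) and (4). Part 2 follows from Theorems 4.6 and 4.7.

For part 3, take $r=2$ in Section 5. For each small count vector and each workload, keep *all* corresponding configurations in a balanced search tree ordered by $\prec$. These configurations involve at most two processors, so an update creates or removes $O(N)$ of them. The minima of the trees form the small tables.

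Lemma 5.1 does not depend on how the small tables were obtained. We rebuild the large tables in $\tilde O(\Delta^{3d/2})$ operations and then call LIFT. *End of Proof.*

When $g\ge0$, taking $K=(\|\beta\|_\infty+4d\Delta+1)^d$ loses no optimal value or Pareto point. Indeed, by the Steinitz argument of [11], the columns of a solution can be ordered so that all partial sums lie within $\ell_\infty$-distance $2d\Delta$ of the segment $[0,\beta]$. In a solution using more than $K$ columns, counted with multiplicity, two partial sums coincide. Deleting the columns between them worsens neither objective.

If the columns are distinct, then $N\le(2\Delta+1)^d$. Part 2 then finds the whole front within logarithmic factors of the bound of [12] for one optimum.

Jansen and Rohwedder [12] also show that, under the Strong Exponential Time Hypothesis, feasibility cannot be decided in time $N^{O(1)}(\Delta+\|\beta\|_\infty)^{d-\delta}$ for any fixed $d$ and $\delta>0$. Under that hypothesis, the exponent of $\Delta$ in parts 1 and 2 is optimal.

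## 7. Conclusion

For arbitrary profiles on a grid of size $m$ and a fixed number of processor types, the exact time–energy Pareto front can be computed in time near-quadratic in $m$ and logarithmic in the number of processors. The exponent of $m$ remains $2+o(1)$ with $m^{o(1)}$ types. Both results rest on one fact: the canonical configurations of a core with $O(\log m)$ processors per type already contain the support of every canonical configuration of the cluster, and the multiplicities can be recovered by scaling.

Our optimality statement for scalar profiles concerns the fronts of at least $m$ workloads together. We do not prove that a single front requires quadratic time, and we do not obtain a near-quadratic bound for polynomially many types. The logarithmic factors have not been optimized, and we make no claim about practical running times.

## References

1. H. Khaleghzadeh, R. R. Manumachu, A. Lastovetsky, *Novel bi-objective optimization algorithms minimizing the max and sum of vectors of functions*, arXiv:2209.02475, 2022.
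2. H. Khaleghzadeh, M. Fahad, A. Shahid, R. R. Manumachu, A. Lastovetsky, *Bi-objective optimization of data-parallel applications on heterogeneous HPC platforms for performance and energy through workload distribution*, IEEE Trans. Parallel Distrib. Syst. 32 (2021), 543–560.
3. R. R. Manumachu, A. Lastovetsky, *Bi-objective optimization of data-parallel applications on homogeneous multicore clusters for performance and energy*, IEEE Trans. Comput. 67 (2018), 160–177.
4. R. R. Manumachu, H. Khaleghzadeh, A. Lastovetsky, *Acceleration of bi-objective optimization of data-parallel applications for performance and energy on heterogeneous hybrid platforms*, IEEE Access 11 (2023).
5. P. Hansen, *Bicriterion path problems*, in Multiple Criteria Decision Making Theory and Application, Springer, 1980, 109–127.
6. C. T. Bornstein, N. Maculan, M. Pascoal, L. L. Pinto, *Multiobjective combinatorial optimization problems with a cost and several bottleneck objective functions: an algorithm with reoptimization*, Comput. Oper. Res. 39 (2012), 1969–1976.
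7. J. Pawlewicz, *Multiple-choice knapsack with small items*, arXiv:2611.15780, 2026.
8. T. Vaughn, *Simpler algorithms for knapsack, subset sum, and min-plus convolution*, arXiv:2609.37449, 2026.
9. J. Alman, V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783, 2026.
10. L. Chen, J. Lian, Y. Mao, G. Zhang, *Bounded integer programming via min-plus convolution*, arXiv:2611.24386, 2026.
11. F. Eisenbrand, R. Weismantel, *Proximity results and faster algorithms for integer programming using the Steinitz lemma*, ACM Trans. Algorithms 16 (2020); arXiv:1707.00481.
12. K. Jansen, L. Rohwedder, *On integer programming, discrepancy, and convolution*, Math. Oper. Res. 48 (2023); arXiv:1803.04744.
13. F. Eisenbrand, G. Shmonin, *Carathéodory bounds for integer cones*, Oper. Res. Lett. 34 (2006), 564–568.
14. M. Deng, X. Mao, Z. Zhong, *On problems related to unbounded SubsetSum: a unified combinatorial approach*, SODA 2023.
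15. M. L. Balinski, H. P. Young, *Fair Representation*, Yale University Press, 1982.
16. H. Q. Ngo, E. Porat, C. Ré, A. Rudra, *Worst-case optimal join algorithms*, J. ACM 65 (2018).
17. K. M. Tarplee, R. Friese, A. A. Maciejewski, H. J. Siegel, E. K. P. Chong, *Energy and makespan tradeoffs in heterogeneous computing systems using efficient linear programming techniques*, IEEE Trans. Parallel Distrib. Syst. 27 (2016), 1633–1646.
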